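\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PML}{P_{E,M\!L}}
\newcommand{\Psub}{P_{E,sub}}

\begin{document}
\title{A Short Proof of Optimal Coding Results for the Erasure Channel with Arbitrary Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block codes of length $N$ with $q^K$ equiprobable messages are considered over a $q$-ary erasure channel whose erasures are independent of the input. Fashandi, Oveis Gharan and Khandani proved that \textit{Maximum Distance Separable} (MDS) codes, when they exist, minimize the probability of error. They also proved that over a memoryless channel, at rates between the critical rate and the capacity, random codes and (for $q$ a prime power) linear random codes are exponentially optimal, whatever the relative sizes of $N$ and $q$. A short, self-contained proof of these results is given. Exponential optimality is obtained without computing any exponent: the union bound is compared directly with the lower bound, through the ratio of two consecutive binomial probabilities. The same argument covers both ensembles and reduces the polynomial factors in the original theorem. The values of the exponents are recovered afterwards from the binomial theorem.
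\end{abstract}

\section{Introduction}
\label{sec:intro}
A packet network delivers a packet intact or loses it, and therefore acts as an erasure channel whose symbols are whole packets. The alphabet size $q$ of this channel can far exceed the block length $N$. Asymptotic results for a fixed alphabet say little in that regime, and bounds which hold uniformly in $q$ are needed.

Random coding for the binary erasure channel was analyzed by Elias~\cite{Elias}, and the general theory of error exponents is presented in~\cite{Gallager}. Fashandi, Oveis Gharan and Khandani~\cite{FOK} treat an arbitrary alphabet size. They first show that \textit{Maximum Distance Separable} (MDS) codes are optimum over every erasure channel. They then show that, over a memoryless channel and between the critical rate and the capacity, random codes and linear random codes come within a polynomial factor of the MDS error probability. For the second statement, three exponents are computed separately and found to agree. The MDS exponent comes from entropy estimates of binomial coefficients. The random coding exponent comes from Gallager's theorem and a maximization over its parameters. The linear exponent comes from the rank formula for random matrices and further entropy estimates.

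Both parts have been revisited. Polyanskiy et al.~\cite[Th.~38]{PPV} give the counting lower bound for the binary erasure channel and note that MDS codes meet it. Vazquez-Vilar et al.~\cite{VGV} derive the $q$-ary statement from the meta-converse. Union bounds for linear codes over erasure channels appear in~\cite{Berlekamp,LPC}. Exponents of linear ensembles are computed in~\cite{ShenFu,PL,CFX}, and those of a nonlinear ensemble in~\cite{Chan}. The proofs in~\cite{PL,CFX,Chan} again estimate the terms of a sum by entropies and optimize over the fraction of erasures. For a fixed channel, finer asymptotic methods also determine the factor in front of the exponential~\cite{AW,Honda}.

In this work, the computation of exponents is removed from the proof of exponential optimality. If fewer than $K$ symbols arrive, every code with $q^K$ messages fails with probability at least $1-1/q$. Each symbol beyond the $K$'th divides the union bound for a random code by $q$. Above the critical rate, receiving one such additional symbol is at most $q$ times as likely. Hence, no term of the union bound beyond the $K$'th exceeds the $K$'th, and the theorem follows. Gallager's theorem, the rank formula, the entropy estimates and the optimization are all unnecessary, and one chain of inequalities serves both ensembles.

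The ingredients are not new. The counting lower bound is that of~\cite{FOK,PPV}; for the MDS statement, the only change from~\cite{FOK} is that a guessing decoder replaces the enumeration of codewords in bins. The union bound is standard, including the saving of $q-1$ for linear codes~\cite{LPC}. Bounding a binomial tail by the ratio of consecutive terms is classical, and is a step in the computation of the linear exponent in~\cite{FOK}. The simplification is the observation that this step already proves the theorem, for both ensembles, when it is applied directly against the lower bound.

Section~\ref{sec:model} fixes the model, and section~\ref{sec:mds} treats MDS codes. Section~\ref{sec:random} proves exponential optimality and then evaluates the exponents. Section~\ref{sec:conclusion} summarizes the argument.

\section{Channel and Code Model}
\label{sec:model}
Throughout, $q\geq 2$ and $1\leq K<N$ are integers, $\mathcal{X}$ is an alphabet of size $q$, and logarithms are natural.

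\textbf{Definition I.} An \textit{erasure channel} draws a random set $A\subseteq\{1,\dots,N\}$ independently of its input $\mathbf{x}\in\mathcal{X}^N$. It outputs $x_j$ at each position $j\in A$ and an erasure symbol elsewhere. The distribution of $A$ is arbitrary. The channel is \textit{memoryless} if the positions are erased independently, each with probability $\pi\in(0,1)$.

\textbf{Definition II.} An $[N,K]$ \textit{code} assigns a codeword in $\mathcal{X}^N$ to each of $q^K$ equiprobable messages. It need not be linear, and codewords may repeat. Its rate is $R=r\log q$, where $r=K/N$. It is \textit{MDS} if the codewords of any two distinct messages agree in fewer than $K$ positions.

As the messages are equiprobable, maximum likelihood (ML) decoding has the smallest error probability among all decoders, randomized or not. We write
\begin{equation}
p_s=\Prob\{|A|=s\},\qquad F=\sum_{s<K}p_s,\qquad P^{\star}=\sum_{s<K}p_s\left(1-q^{s-K}\right).
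\end{equation}
Comparing the last two sums term by term gives
\begin{equation}
\left(1-\frac1q\right)F\leq P^{\star}\leq F.
\label{eq:sandwich}
\end{equation}

\section{Optimality of MDS Codes}
\label{sec:mds}

\textbf{Proposition I.} Over any erasure channel, with or without memory, every $[N,K]$ code has error probability at least $P^{\star}$ under every decoder. An $[N,K]$ MDS code under ML decoding has error probability exactly $P^{\star}$.

\textbf{Proof.} Condition on $A$, and let $s=|A|$. A deterministic decoder sees one of $q^s$ words, so it can be right for at most $q^s$ of the $q^K$ messages. For $s<K$, it thus errs with probability at least $1-q^{s-K}$. Fixing its random choices shows the same for a randomized decoder. Averaging over $A$ gives the lower bound.

In an MDS code, any $K$ symbols of the codeword determine the message. If $s\geq K$, there is therefore no error. If $s<K$, let the decoder guess $K-s$ of the erased symbols uniformly at random. With probability $q^{s-K}$ the guess is right, and the message is recovered. This decoder errs with probability at most $P^{\star}$, and ML decoding does no worse.~$\blacksquare$

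\textbf{Remark I.} The lower bound does not require an MDS code to exist, so $P^{\star}$ serves as the benchmark for all $N$ and $q$. An MDS decoder which gives up when $s<K$ has error probability $F$, and~\eqref{eq:sandwich} compares it with ML decoding.

\textbf{Corollary I.} Suppose that an $[N,K]$ MDS code exists, and that $\Prob\{A=T\}>0$ for every set $T$ of $K$ positions. Then an $[N,K]$ code minimizes the ML error probability \textit{iff} it is MDS.

\textbf{Proof.} By Proposition~I, the minimum is $P^{\star}$ and MDS codes attain it. In any other code, the codewords of two messages agree on some set $T$ of size $K$. Given $A=T$, an error then has positive probability. This event contributed nothing to the lower bound, so that bound is strict.~$\blacksquare$

The second hypothesis holds for every memoryless channel. The first holds when $q$ is a prime power and $N\leq q+1$, by the (extended) Reed--Solomon construction~\cite{Roth}.

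\section{Random and Linear Random Codes}
\label{sec:random}

\subsection{A Common Union Bound}
A \textit{random code} has independent codewords, each uniform on $\mathcal{X}^N$. A \textit{linear random code}, defined when $q$ is a prime power, maps $\mathbf{b}\in\mathbb{F}_q^K$ to $\mathbf{b}\mathbf{G}$, where $\mathbf{G}$ is a uniform $K\times N$ matrix over $\mathbb{F}_q$. The code is drawn independently of the message and of $A$. Put
\[
c=1\ \mbox{ for random codes},\qquad c=q-1\ \mbox{ for linear random codes}.
\]

Consider the suboptimal decoder which declares an error unless exactly one message is consistent with the received symbols. For a linear code, this is the rank-testing decoder of~\cite{FOK}. For either ensemble, let $\Psub$ and $\PML$ be the average error probabilities of this decoder and of the ML decoder.

\textbf{Lemma I.} Over any erasure channel, both ensembles satisfy
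\begin{equation}
P^{\star}\leq\PML\leq\Psub\leq F+\frac1c\sum_{s=K}^{N}q^{K-s}p_s.
\label{eq:union}
\end{equation}

\textbf{Proof.} The first two inequalities hold for each code, by Proposition~I and the optimality of ML decoding. For the third, condition on the message and on $A$, with $|A|=s$. If $s<K$, bound the error probability by one. If $s\geq K$, the following union bounds give $q^{K-s}/c$.

In a random code, each of the $q^K-1$ other messages is consistent with probability $q^{-s}$. In a linear code, an error means that $\mathbf{v}\mathbf{G}$ vanishes on $A$ for some $\mathbf{v}\neq\mathbf{0}$. Each such $\mathbf{v}\mathbf{G}$ is uniform on $\mathbb{F}_q^N$, so it vanishes on $A$ with probability $q^{-s}$. Up to scalar multiples, there are $(q^K-1)/(q-1)$ choices of $\mathbf{v}$.~$\blacksquare$

\subsection{Exponential Optimality over a Memoryless Erasure Channel}
For the memoryless channel, $p_s=\binom{N}{s}(1-\pi)^s\pi^{N-s}$, and hence
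\begin{equation}
p_{s+1}=\frac{(N-s)(1-\pi)}{(s+1)\pi}\,p_s\qquad\mbox{for } 0\leq s<N.
\label{eq:ratio}
\end{equation}
The capacity and the critical rate are $C=(1-\pi)\log q$ and $R_c=\frac{1-\pi}{1-\pi+\pi q}\log q$. Define
\begin{equation}
\lambda=\frac{(N-K)(1-\pi)}{K\pi},\qquad \mu=\frac{(N-K+1)(1-\pi)}{K\pi}.
\end{equation}
Clearing denominators shows that $R\geq R_c$ is equivalent to $\lambda\leq q$, and $R\leq C$ to $\lambda\geq1$.

\textbf{Proposition II.} Over a memoryless erasure channel, for all $q$, $N$ and $K$ with $R\geq R_c$, both ensembles satisfy
\begin{equation}
P^{\star}\leq\PML\leq\Psub\leq\frac{1+(N-K+1)\mu/c}{1-1/q}\,P^{\star}.
\label{eq:main}
\end{equation}

\textbf{Proof.} For $s\geq K$, equation~\eqref{eq:ratio} gives $p_{s+1}\leq\lambda p_s\leq q\,p_s$. So no term of the sum in~\eqref{eq:union} exceeds the first one, $p_K$. Therefore,
\[
\Psub\leq F+\frac{N-K+1}{c}\,p_K
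\stackrel{(a)}{\leq}\left(1+\frac{(N-K+1)\mu}{c}\right)F
\stackrel{(b)}{\leq}\frac{1+(N-K+1)\mu/c}{1-1/q}\,P^{\star},
\]
where $(a)$ holds because $p_K=\mu p_{K-1}\leq\mu F$ by~\eqref{eq:ratio}, and $(b)$ is~\eqref{eq:sandwich}.~$\blacksquare$

Since $\mu\leq N/\pi$, the factor in~\eqref{eq:main} is at most $2(1+N^2/\pi)$, which involves neither $q$ nor $K$. The error probability of the best code lies between $P^{\star}$ and $\PML$. This proves exponential optimality in the following form.

\textbf{Corollary II.} Fix the erasure probability $\pi$ of a memoryless channel. Let $N\to\infty$, with $q$ and $K$ depending on $N$ in any way such that $R\geq R_c$. For either ensemble and either decoder, the ratio of the average error probability to that of the best $[N,K]$ code is $e^{o(N)}$.

\textbf{Remark II.} Proposition~II implies the comparison in~\cite[Sec.~IV-D]{FOK}, which concerns $R_c\leq R<C$. Omit the common denominator $1-1/q$. For random codes, the factor there is $(N+1)\mu$. It is at least $1+(N-K+1)\mu$, because $\mu>\lambda\geq1$. For linear random codes, the estimates there give $K(N+1)(N-K+2)$, which is at least $(N+1)^2$.\footnote{The final display of~\cite[Sec.~IV-D]{FOK} multiplies this factor by $\pi$. That is a misprint: it does not follow from the preceding estimates, and for $N=2$, $K=1$, $q=1024$, $\pi=0.01$ it would place the upper bound below the lower bound.} Here, $\mu\leq2\lambda\leq4(q-1)$, so the factor is at most $4N+1\leq(N+1)^2$.

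\textbf{Remark III.} If $R>R_c$, the terms of the sum in~\eqref{eq:union} decrease with ratio at most $\lambda/q<1$. Summing the geometric series and using $\mu\leq2\lambda$ gives
\[
\Psub\leq\frac{1}{1-1/q}\left(1+\frac{2\lambda}{c\,(1-\lambda/q)}\right)P^{\star}.
\]
For fixed $r$ and $\pi$, this factor does not depend on $N$, in agreement with the known asymptotics for a fixed channel~\cite{AW,Honda}. For linear random codes, it is $1+O(1/q)$ as $q\to\infty$, uniformly in $N$.

\textbf{Remark IV.} The proof of Proposition~II uses only the inequality ``$\leq$'' in~\eqref{eq:ratio}. Suppose that a channel with memory satisfies, for some $\pi\in(0,1)$,
\[
\Prob\{A=T\cup\{j\}\}\leq\frac{1-\pi}{\pi}\,\Prob\{A=T\}\qquad\mbox{for all $T$ and all $j\notin T$}.
\]
Summing over the pairs $(T,j)$ with $|T|=s$ gives that inequality. So~\eqref{eq:main} holds for $R\geq R_c$, with $R_c$ and $\mu$ computed from this $\pi$. One example is a channel whose erasures, given a hidden state sequence, are independent and each have probability at least $\pi$. For such channels, $R\geq R_c$ is claimed only as a sufficient condition.

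\subsection{Error Exponents of MDS, Random, and Linear Random Codes}
Nothing above depends on the values of the exponents. To recover them, define for $R\leq C$
\begin{equation}
u(R)=r\log\frac{r}{1-\pi}+(1-r)\log\frac{1-r}{\pi},
\end{equation}
\begin{equation}
E_r(R)=\begin{cases}
-\log\dfrac{1-\pi+\pi q}{q}-R & \mbox{for } R<R_c,\\[1ex]
u(R) & \mbox{for } R_c\leq R\leq C.
\end{cases}
\end{equation}
These are the envelope of the MDS exponent and the random coding exponent in~\cite{FOK}. The stepwise MDS exponent of that paper is obtained by taking $N=q+1$ and rounding $r$ up to a multiple of $1/N$.

\textbf{Proposition III.} Over a memoryless erasure channel with $R\leq C$,
\begin{equation}
\frac{1-1/q}{(N+1)\mu}\,e^{-Nu(R)}\leq P^{\star}\leq e^{-Nu(R)},
\label{eq:exponent}
\end{equation}
and $\Psub\leq e^{-NE_r(R)}$ for both ensembles. Moreover, $u(R)>E_r(R)$ for $R<R_c$.

\textbf{Proof.} For $\theta>0$, the binomial theorem gives
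\[
Z(\theta):=\sum_{s=0}^{N}\theta^{K-s}p_s=\left[\pi\theta^{r}+(1-\pi)\theta^{r-1}\right]^N.
\]
Substituting $\lambda=\frac{(1-r)(1-\pi)}{r\pi}$ and $q$ shows that $Z(\lambda)=e^{-Nu(R)}$ and $Z(\min\{\lambda,q\})=e^{-NE_r(R)}$.

Term by term, $F\leq Z(\theta)$ for $\theta\geq1$, and the right side of~\eqref{eq:union} is at most $Z(\theta)$ for $1\leq\theta\leq q$. As $\lambda\geq1$, both upper bounds follow.

By~\eqref{eq:ratio}, the ratio $p_{s+1}/p_s$ is at least $\lambda$ for $s<K$ and at most $\lambda$ for $s\geq K$. The largest term of $Z(\lambda)$ is therefore $p_K$. Thus $Z(\lambda)\leq(N+1)p_K\leq(N+1)\mu F$, and~\eqref{eq:sandwich} gives the lower bound.

Finally, the bracket has derivative $r\pi\theta^{r-2}(\theta-\lambda)$. Hence $Z(\lambda)<Z(q)$ when $q<\lambda$, which is the last claim.~$\blacksquare$

For $R_c\leq R\leq C$, it follows that $P^{\star}$, $\PML$ and $\Psub$ all lie between the two bounds in~\eqref{eq:exponent}. Each of them equals $\exp\left(-Nu(R)+O(\log N)\right)$, where the implied constant depends only on $\pi$.

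\section{Conclusion}
\label{sec:conclusion}
The optimality results of~\cite{FOK} have been derived from first principles. Over any erasure channel, counting the possible received words gives a lower bound, which an MDS code attains by guessing the missing symbols. Over a memoryless channel at or above the critical rate, the tail of the union bound is a non-increasing sequence whose first term is comparable to that lower bound. This alone makes random codes and linear random codes exponentially optimal, for any relation between the block length and the alphabet size.

\end{document}
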